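\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Full-PDE certificates from Galerkin Gramians]{Full-PDE Certificates from Galerkin Gramians for Controls of Semilinear Wave Equations}
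\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35L71, 65G20, 65M70, 93B05, 93B07}
\keywords{semilinear wave control, a posteriori existence, controllability Gramian, spectral Galerkin method, geometric control condition}

\begin{document}

\begin{abstract}
We prove an a posteriori theorem that certifies an exact control of a semilinear wave equation on the cube $(0,1)^N$ near a computed candidate. The conclusion concerns the full PDE, whereas the hypotheses are explicit inequalities involving a residual and one finite Galerkin Gramian. No observability inequality or geometric condition is assumed. The nonlinearity has a locally H\"older derivative and obeys a Sobolev growth condition. The main step bounds the Gramian of the linearized PDE from below by the Galerkin Gramian with frequency cutoff $\nu$, computed after a layer of width $\delta$ is removed from the actuator. The loss is explicit and tends to zero under refinement if $\delta\sqrt\nu\to\infty$. For $N\ge2$, we show that the scale $\nu^{-1/2}$ is optimal. Under the geometric control condition, the certificate succeeds for all sufficiently accurate computations near any exact control at which the endpoint derivative is onto. For the one-dimensional benchmark of Nguyen, Tran, and Tu with nonlinearity $\beta\tanh u$, $0\le\beta\le6$, we also obtain a full-PDE distance bound with numerical constants and no smallness condition.
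\end{abstract}

\maketitle

\section{Introduction}

Exact controllability of the wave equation is decided at high frequencies. For the free equation it follows from the Geometric Control Condition (GCC), under which every ray meets the actuator before the final time \cite{BLR,RT}. Semilinear equations are controllable under additional assumptions on the nonlinearity, the geometry, or the data; see, for instance, \cite{DL,Z}. For nonlinearities of nearly linear growth and suitable geometries, least-squares methods produce sequences that converge to an exact control \cite{BLM,MT}. Their error bounds contain observability constants that are not evaluated.

A computation, in contrast, resolves finitely many frequencies and returns a control that misses the target slightly. One would like to prove from this finite information that an exact control lies nearby. Nguyen, Tran, and Tu \cite[Theorem~3.1]{NTT} give a criterion of Newton--Kantorovich type for this purpose. It requires a small terminal error, a right inverse for the derivative of the endpoint map, and a Lipschitz constant for that derivative. They verify it with interval arithmetic for an eight-mode Galerkin system, and they leave open the extension of their certificates to the full PDE. Subsequent work \cite{Hien} bounds the distance from a computed control to the minimum-norm control of the continuous problem. It concerns linear equations and takes continuous observability as a hypothesis.

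The main obstacle is the right inverse. The Galerkin Gramian is positive definite for every open actuator and every positive time, even when the PDE is not controllable. Under GCC, inverses of truncated Gramians of the free equation converge \cite{LN}, but this gives no lower bound for the full Gramian at a specified truncation. The usual tail estimates of validated numerics \cite{NPW} do not apply directly, because multiplication by the indicator of the actuator is neither compact nor close to a diagonal operator at high frequencies. Moreover, the linearized equation has a time-dependent potential, and on some domains GCC does not imply observability for such potentials \cite{LLZZ}.

In this paper, we obtain the certificate for the full PDE on the cube, in every dimension, for the nonlinearities in Assumption~\ref{ass:g}. These include $\beta\tanh u$ for all $N$ and $\pm\beta u^3$ for $N\le3$. Our main result, Theorem~\ref{thm:main}, replaces the infinite-dimensional right-inverse hypothesis by a lower bound for the least eigenvalue of a single finite matrix. This matrix is the linearized Galerkin Gramian, with frequency cutoff $\nu$, for the actuator with a layer of width $\delta$ removed. We prove that
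\[
 \inf\operatorname{spec}\,(\text{Gramian of the linearized PDE})
 \ \ge\ \lambda_{\min}(\text{Galerkin Gramian})-\err,
\]
where $\err$ is explicit and tends to zero under refinement when $\delta\sqrt\nu\to\infty$. A successful test therefore proves GCC and the controllability of the linearized PDE, in addition to the existence of the control.

We also determine the reach of the test. Under GCC, it eventually succeeds along every consistent sequence of computations that approaches an exact control with surjective endpoint derivative. If no ray grazes the actuator, the computed constants converge to the exact constants of the PDE. For $N\ge2$, the layer cannot be omitted: a layer of width $c\nu^{-1/2}$ with $c$ small is already too thin. Finally, for the one-dimensional tanh benchmark of \cite{NTT}, every control lies within $3.3$ times its terminal error of an exact PDE control when $\beta\le1$, and within $12.3$ times that error when $\beta\le6$.

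The proof combines several known ideas. We separate low and high frequencies with the IMS localization formula \cite{CFKS}. That HUM operators almost commute with spectral cutoffs was shown for smooth actuators by Dehman and Lebeau \cite{DL}; see also \cite{EZ} for the role of integration in time. Humbert, Privat, and Tr\'elat \cite{HPT} bound the limiting high-frequency observability constant on a closed manifold, from both sides, by the time that rays spend in the observation set. We prove explicit finite-frequency versions of these bounds on the cube, using wave packets in the spirit of \cite{CF,Ra}. The point of our argument is that the packet testing the worst ray can be placed inside the Galerkin space, so that the computed Gramian also controls all unresolved frequencies. Our results are analytical, and we report no interval computations.

The paper is arranged as follows. Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} contains the a posteriori theorem, and Section~\ref{sec:gramian} proves the Gramian estimate on which it rests. We establish completeness and optimality in Section~\ref{sec:complete}, treat the benchmark in Section~\ref{sec:tanh}, and conclude in Section~\ref{sec:conclusion}.

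\section{Wave equation, Gramians, and Galerkin data}\label{sec:model}

Let $\Omega=(0,1)^N$, $T>0$, and $\alpha\ge0$, and let $\omega\subset\Omega$ be open and nonempty. We study
\begin{equation}\label{eq:pde}
 \partial_{tt}u-\Delta u+\alpha u+g(u)+f\one_\omega=0\ \text{ in }(0,T)\times\Omega,
 \qquad u=0\ \text{ on }(0,T)\times\partial\Omega,
\end{equation}
with controls in $\V=L^2((0,T)\times\omega)$. Put $\Lambda=(-\Delta_D+\alpha)^{1/2}$, and give $\E=H_0^1(\Omega)\times L^2(\Omega)$ the norm $\norm{(u,z)}^2=\norm{\Lambda u}_{L^2}^2+\norm{z}_{L^2}^2$. With
\[
 A(u,z)=(-z,\Lambda^2u),\qquad \mathcal Bf=(0,f\one_\omega),\qquad G(u,z)=(0,g(u)),
\]
the state $\Phi=(u,\partial_tu)$ solves $\Phi'+A\Phi+G(\Phi)+\mathcal Bf=0$. The group $S(t)=e^{-tA}$ is unitary. We fix $\Phi_0,\Phi_T\in\E$, and we let $\mathcal D_T$ be the set of controls $f$ whose mild solution $\Phi_f$ with $\Phi_f(0)=\Phi_0$ exists on $[0,T]$. The endpoint map is $\F(f)=\Phi_f(T)-\Phi_T$, and its zeros are the \emph{exact controls}.

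\begin{assumption}\label{ass:g}
The function $g$ belongs to $C^1(\R)$, and there are $0<a\le1$, $p\ge a$, and $C_g\ge0$ such that
\[
 |g'(y)-g'(z)|\le C_g(1+|y|+|z|)^{p-a}|y-z|^a,\qquad y,z\in\R.
\]
If $N\ge3$, then $p\le2/(N-2)$.
\end{assumption}

This assumption is in force throughout. Let $q=2$ if $N=1$, $q=4$ if $N=2$, and $q=N$ if $N\ge3$. The Sobolev inequality gives a constant $C_q$ with $\norm{Vw}_{L^2}\le C_q\norm{V}_{L^q}\norm{\Lambda w}_{L^2}$. Truncating $V$, we see that $V\Lambda^{-1}$ is compact on $L^2$ for every $V\in L^q$. By the H\"older and Sobolev inequalities, $u\mapsto g'(u)$ is $a$-H\"older from bounded subsets of $H_0^1$ into $L^q$. Hence $G\in C^1(\E;\E)$, and $DG(u,z)(w,y)=(0,g'(u)w)$ is compact. On every ball of $\E$, the same inequalities give explicit constants $\ell,\ell_1$ such that
\begin{equation}\label{eq:ell}
 \norm{DG(\Phi)}\le\ell,\qquad \norm{DG(\Phi)-DG(\Psi)}\le\ell_1\norm{\Phi-\Psi}^a .
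\end{equation}
We write $M=e^{\ell T/2}$. As usual, $\mathcal D_T$ is open and $\F$ is $C^1$ on $\mathcal D_T$.

\medskip\noindent\textbf{Actuators and rays.}
On $\overline\Omega$, define $d(x)=\dist(x,\Omega\setminus\omega)-\dist(x,\omega)$, with $d\equiv1$ if $\omega=\Omega$. We extend $d$ to $\T=(\R/2\mathbb Z)^N$ so that it is even in each variable. It is $1$-Lipschitz. For $s\in\R$, set
\[
 \omega_s=\{x\in\Omega:d(x)>s\},\qquad
 \tau(s)=\min_{y\in\T,\ |\theta|=1}\bigl|\{t\in(0,T):d(y-t\theta)>s\}\bigr|.
\]
Thus $\omega_0=\omega$, and for $\delta>0$ the set $\omega_\delta$ consists of the points at distance greater than $\delta$ from the uncontrolled region. The measure in the definition of $\tau$ is lower semicontinuous in $(y,\theta)$ by Fatou's lemma, and it increases to its value at $s_0$ as $s\downarrow s_0$. By compactness, the minimum is attained, and $\tau$ is nonincreasing and right-continuous.

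By GCC we mean $\tau(0)>0$, that is, every reflected ray meets the open set $\{d>0\}$ during $(0,T)$. The left limit $\tau(0^-)$ is the infimum of the time spent in $\{d\ge0\}$. In particular, $\tau$ is continuous at $0$ if no ray spends positive time in $\{d=0\}$. It is also continuous at $0$ for a boundary collar of constant width, since a ray running in a face of the uncontrolled cube can be translated into its interior.

\medskip\noindent\textbf{Linearized Gramians.}
We call $K\in C([0,T];\mathcal L(\E))$ \emph{admissible} if $\norm{K(t)}\le\ell$ and $K(t)$ has the form $(w,z)\mapsto(0,k(t)w)$. Then $|\ip{K\Phi}{\Phi}|\le\frac\ell2\norm\Phi^2$, so the evolution operator of $\Phi'+(A+K)\Phi=0$ satisfies $\norm{U_K(t,s)}\le e^{\ell(t-s)/2}$ for $s\le t$. With $Q_s(w,z)=(0,\one_{\omega_s}z)$, we define
\[
 \mathcal C_Kf=-\int_0^TU_K(T,t)\mathcal Bf(t)\dd t,\qquad
 W_s[K]=\int_0^TU_K(T,t)Q_sU_K(T,t)^*\dd t,
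\]
where operator integrals are taken in the strong sense. We have $W_0[K]=\mathcal C_K\mathcal C_K^*$ and $D\F(f)=\mathcal C_{K_f}$, where $K_f=DG(\Phi_f)$. Duhamel's formula gives $\norm{U_K(T,t)-U_{K'}(T,t)}\le M\norm{K-K'}_{L^1}$ for admissible $K,K'$. Consequently,
\begin{equation}\label{eq:pert}
\begin{aligned}
 \norm{\mathcal C_K-\mathcal C_{K'}}&\le\sqrt T\,M\norm{K-K'}_{L^1},\\
 \norm{W_s[K]-W_s[K']}&\le2TM^2\norm{K-K'}_{L^1}.
\end{aligned}
\end{equation}
For a self-adjoint $W$, we write $\lambda(W)=\inf_{\norm\xi=1}\ip{W\xi}{\xi}$. If $\lambda(W_0[K])>0$, then $\mathcal C_K^*W_0[K]^{-1}$ is a right inverse of $\mathcal C_K$. Its norm is $\lambda(W_0[K])^{-1/2}$, the least possible. If $\lambda(W_0[K])=0$, then $\mathcal C_K$ is not onto.

The Dirichlet modes $e_k=2^{N/2}\prod_i\sin(k_i\pi x_i)$ have frequencies $\nu_k=(\pi^2|k|^2+\alpha)^{1/2}$. Let $\pi_\nu$ and $\Pi_\nu$ be the orthogonal projections of $L^2$ and $\E$ onto the modes with $\nu_k<\nu$, and let $\E_\nu=\Pi_\nu\E$. If every $K(t)$ is compact, then $\Pi_\nu K\Pi_\nu\to K$ in $L^1$, while $W_s[\Pi_\nu K\Pi_\nu]-W_s[0]$ has finite rank. By \eqref{eq:pert}, the operator $W_s[K]-W_s[0]$ is then compact.

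\medskip\noindent\textbf{Galerkin data.}
A \emph{computation} consists of a candidate $\bar f\in\V$, a width $\delta>0$, an integer $R\ge1$, a cutoff $\nu$ with
\begin{equation}\label{eq:nu}
 \nu\ge8\pi\sqrt N\,R+4\sqrt\alpha,
\end{equation}
and a trajectory $\widehat\Phi=(\widehat u,\widehat z)\in W^{1,1}(0,T;\E_\nu)$, such as a spline. We take $\ell,\ell_1$ in \eqref{eq:ell} valid on the closed ball of radius $1+\max_t\norm{\widehat\Phi(t)}$. Three numbers are extracted from a computation.

The first is the residual
\[
 \zeta=\norm{\Phi_0-\widehat\Phi(0)}+\norm{r}_{L^1(0,T;\E)},\qquad
 r=\widehat\Phi'+A\widehat\Phi+G(\widehat\Phi)+\mathcal B\bar f .
\]
The unresolved part of $r$ is $(0,r^\perp)$, where $r^\perp=(I-\pi_\nu)(g(\widehat u)+\bar f\one_\omega)$. By Pythagoras' theorem, $\norm{r^\perp(t)}_{L^2}$ is given by finitely many integrals of known functions.

The second measures the unresolved part of the potential $V=g'(\widehat u)$:
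\[
 \eta=\int_0^T\Bigl(\norm{(I-\pi_{\nu/2})V\Lambda^{-1}\pi_{\nu/2}}+\frac2{\sqrt\nu}+C_q\norm{(|V|-\sqrt\nu)_+}_{L^q}\Bigr)\dd t .
\]
The square of the first norm is the largest eigenvalue of the finite matrix $\Lambda^{-1}\bigl(\pi_{\nu/2}V^2\pi_{\nu/2}-(\pi_{\nu/2}V\pi_{\nu/2})^2\bigr)\Lambda^{-1}$. The other two terms bound $\norm{V\Lambda^{-1}(I-\pi_{\nu/2})}$, as we see by truncating $V$ at height $\sqrt\nu$. Therefore,
\begin{equation}\label{eq:eta}
 \norm{\widehat K-K^\flat}_{L^1}\le\eta,\qquad\text{where }\widehat K=DG(\widehat\Phi),\quad K^\flat=\Pi_{\nu/2}\widehat K\Pi_{\nu/2}.
\end{equation}

The third is a Gramian eigenvalue. For the modes with $\nu_k<\nu$, let $D=\diag(\nu_k)$, $J(t)=(\int_\Omega V(t)e_ke_l)$, and $O_\delta=(\int_{\omega_\delta}e_ke_l)$. We solve the matrix equation
\begin{equation}\label{eq:lyap}
 \mathsf W'=\mathsf A\mathsf W+\mathsf W\mathsf A^\top+\begin{pmatrix}0&0\\0&O_\delta\end{pmatrix},\quad \mathsf W(0)=0,\qquad
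 \mathsf A=\begin{pmatrix}0&D\\-D-JD^{-1}&0\end{pmatrix},
\end{equation}
and set $\lambda_{\nu,\delta}=\lambda_{\min}(\mathsf W(T))$. In the energy coordinates $(\Lambda u,z)$, the matrix $\mathsf W(T)$ is the compression of $W_\delta[\Pi_\nu\widehat K\Pi_\nu]$ to $\E_\nu$. The Gramian enclosed in \cite[Section~4]{NTT} solves an equation of the same form, with the square of the overlap matrix as its source. Since $O_\delta^2\preceq O_\delta$, that version gives a lower bound for $\lambda_{\nu,\delta}$ when applied to $\omega_\delta$.

\section{The a posteriori theorem for the full PDE}\label{sec:main}

Given a computation, we define
\begin{gather}
 \err=\frac{\pi^2NT}{8}\Bigl(\frac{9}{R^2\delta^2}+\frac{11\,TR^2}{\nu}\Bigr)+\frac{20M+\alpha T^2}{\nu}+4TM^2\eta,\label{eq:err}\\
 b(s)=(2M-1)\zeta+M\sqrt T\,s,\qquad \mu(s)=T^{3/2}M\ell_1\,b(s)^a,\notag\\
 \varepsilon=\norm{\widehat\Phi(T)-\Phi_T}+b(0).\notag
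\end{gather}
If $\delta\le1$ and $R=\lceil(\nu/\delta^2)^{1/4}\rceil$, the first term of $\err$ is at most $\pi^2NT(9+44T)/(8\delta\sqrt\nu)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:g} hold, and fix a computation. Suppose that $\sigma>0$ and $\rho\ge0$ satisfy
\begin{equation}\label{eq:test}
 \sigma^2\le\lambda_{\nu,\delta}-\err,\qquad b(\rho)<1,\qquad \mu(\rho)<\sigma,\qquad \varepsilon+\int_0^\rho\mu(s)\dd s\le\sigma\rho .
\end{equation}
Then the PDE \eqref{eq:pde} has an exact control $f^*\in\mathcal D_T$ with
\[
 \norm{f^*-\bar f}_\V\le\rho .
\]
Moreover, the following statements hold.
\begin{enumerate}
\item The operator $\mathcal R=\mathcal C_{\widehat K}^*W_0[\widehat K]^{-1}$ exists and has norm at most $1/\sigma$. The control $f^*$ is the only exact control of the form $\bar f+\mathcal Ry$ with $\norm y\le\sigma\rho$, and the iteration $f\mapsto f-\mathcal R\F(f)$ started at $\bar f$ converges to it geometrically.
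\item The derivative $D\F(f^*)$ has a right inverse of norm at most $(\sigma-\mu(\rho))^{-1}$.
\item GCC holds, with $\tau(0)\ge2\sigma^2$.
\end{enumerate}
\end{theorem}

The conditions \eqref{eq:test} become stronger when $\zeta$ and $\eta$ are increased or $\lambda_{\nu,\delta}$ is decreased, so they can be checked with one-sided enclosures. We first compare the true trajectories with the computed one.

\begin{lemma}\label{lem:tube}
Let $s=\norm{f-\bar f}_\V$ satisfy $b(s)<1$. Then $f\in\mathcal D_T$, and
\[
 \max_{0\le t\le T}\norm{\Phi_f(t)-\widehat\Phi(t)}\le b(s),\qquad \norm{D\F(f)-\mathcal C_{\widehat K}}\le\mu(s).
\]
In particular, $\norm{\F(\bar f)}\le\varepsilon$.
\end{lemma}

\begin{proof}
Set $X=\Phi_f-\widehat\Phi$, and let $Z$ be the mild solution of $Z'+AZ+r=0$ with $Z(0)=X(0)$. Then $\norm{Z(t)}\le\zeta<1$. As long as $\norm X\le1$, we have $G(\Phi_f)-G(\widehat\Phi)=KX$ with the admissible family $K=\int_0^1DG(\widehat\Phi+\kappa X)\dd\kappa$. Hence
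\[
 (X-Z)'+(A+K)(X-Z)=-KZ-\mathcal B(f-\bar f),\qquad (X-Z)(0)=0 .
\]
The bound on $U_K$ gives $\norm{X-Z}\le2(M-1)\zeta+M\sqrt T s$, and so $\norm X\le b(s)<1$. By continuation, the solution exists and satisfies this bound on $[0,T]$. Finally, $\norm{K_f-\widehat K}_{L^1}\le T\ell_1b(s)^a$, and we apply \eqref{eq:pert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:transfer} below gives $\lambda(W_0[\widehat K])\ge\sigma^2$ and $\tau(0)\ge2\sigma^2$. Thus $\mathcal R$ is a right inverse of $\mathcal C_{\widehat K}$ with $\norm{\mathcal R}\le1/\sigma$.

The remaining step is the classical contraction argument with a right inverse \cite{Graves,NTT}. By Lemma~\ref{lem:tube}, the map $\mathcal K(y)=y-\F(\bar f+\mathcal Ry)$ is defined for $\norm y\le\sigma\rho$, and
\[
 \norm{D\mathcal K(y)}=\norm{(\mathcal C_{\widehat K}-D\F(\bar f+\mathcal Ry))\mathcal R}\le\frac{\mu(\norm y/\sigma)}{\sigma}\le\frac{\mu(\rho)}\sigma<1 .
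\]
Integration along the segment from $0$ to $y$ gives $\norm{\mathcal K(y)}\le\varepsilon+\int_0^\rho\mu\le\sigma\rho$. Hence $\mathcal K$ is a contraction of this ball into itself. Its fixed point $y^*$ yields $f^*=\bar f+\mathcal Ry^*$ and statement (1). Since $\norm{I-D\F(f^*)\mathcal R}\le\mu(\rho)/\sigma$, the operator $\mathcal R(D\F(f^*)\mathcal R)^{-1}$ is the right inverse in statement (2).
\end{proof}

\begin{remark}\label{rem:kant}
Suppose that $b(0)<1$, and that $D\F$ is known to be $L$-Lipschitz on an open ball $B\subset\mathcal D_T$ centered at $\bar f$. Then the proof works with $\mu(0)+Ls$ in place of $\mu(s)$. If $0<\sigma^2\le\lambda_{\nu,\delta}-\err$ and $\sigma>\mu(0)$, we set $\gamma=(\sigma-\mu(0))^{-1}$. We obtain an exact control within distance $\rho$ whenever
\begin{equation}\label{eq:kant}
 2L\gamma^2\varepsilon<1,\qquad \rho=\frac{2\gamma\varepsilon}{1+\sqrt{1-2L\gamma^2\varepsilon}}<\text{radius of }B .
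\end{equation}
These are the conditions and the radius of \cite[Theorem~3.1]{NTT}. There, $\gamma$ is assumed to bound a right inverse of $D\F(\bar f)$. Here, it is obtained from the finite matrix $\mathsf W(T)$.
\end{remark}

\begin{remark}
The number $\zeta$ is used only to bound $Z$. If $r^\perp\in W^{1,1}(0,T;L^2)$, we may integrate by parts in Duhamel's formula and bound the contribution of $r^\perp$ by $2\nu^{-1}(\norm{r^\perp(0)}_{L^2}+\norm{\partial_tr^\perp}_{L^1(0,T;L^2)})$. Likewise, $\eta$ may be any number satisfying \eqref{eq:eta}.
\end{remark}

\section{Gramian bounds for the unresolved modes}\label{sec:gramian}

In this section we complexify $\E$, which does not change the lower bounds of real symmetric forms.

\subsection{Joining low and high frequencies}

Although $Q_0$ does not almost commute with spectral cutoffs, its time average does. This yields the following lemma without any regularity of $\omega$.

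\begin{lemma}\label{lem:ims}
Let $K=\Pi_{\nu/2}K\Pi_{\nu/2}$ be admissible, and put $W=W_0[K]$. Suppose that $\ip{W\xi}{\xi}\ge c\norm\xi^2$ for all $\xi\in\E_\nu$ and for all $\xi\in\ker\Pi_{\nu/2}$. Then
\[
 \lambda(W)\ge c-\pi^2(2M-1)/\nu .
\]
\end{lemma}

\begin{proof}
Let $\vartheta$ be the even function that vanishes on $[0,\nu/2]$, equals $\pi/2$ on $[\nu,\infty)$, and whose derivative on $[\nu/2,\nu]$ is the symmetric triangle of height $2\pi/\nu$. The operator $\Theta=\vartheta(iA)$ multiplies the $k$th mode by $\vartheta(\nu_k)$, so $\Theta\Pi_{\nu/2}=0$. We write $\vartheta(x)=\pi/2+\int\kappa(t)e^{itx}\dd t$ with $\kappa\in L^1(\R)$. Each of the two triangles in $\vartheta'$ is, up to sign, a translate of a positive definite function with maximum $2\pi/\nu$. Therefore,
\[
 \Theta=\frac\pi2+\int\kappa(t)S(t)\dd t,\qquad \int|t\kappa(t)|\dd t\le\frac{4\pi}{\nu}.
\]

Let $\Gamma(t)=\int_0^tS(T-s)Q_0S(T-s)^*\dd s$. Conjugation by $S(x)$ shifts the interval of integration by $x$. Thus $S(x)\Gamma(t)S(x)^*-\Gamma(t)$ is a difference of two nonnegative operators of norm at most $|x|$. It follows that $\norm{[S(x),\Gamma(t)]}\le|x|$, and hence
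\begin{equation}\label{eq:comm}
 \norm{[\Theta,\Gamma(t)]}\le4\pi/\nu,\qquad 0\le t\le T .
\end{equation}

Next, set $Y(t)=U_K(T,t)S(T-t)^*-I$. We have $Y=\Pi_{\nu/2}Y\Pi_{\nu/2}$, $Y(T)=0$, and $Y'(t)=U_K(T,t)K(t)S(T-t)^*$. In particular, $\int_0^T\norm{Y'}\dd t\le2(M-1)$. Expanding $W=\int_0^T(I+Y)\Gamma'(I+Y)^*\dd t$ and integrating by parts, we find
\[
 W=\Gamma(T)+X+X^*+\int_0^TY\Gamma'Y^*\dd t,\qquad X=-\int_0^T\Gamma\,(Y')^*\dd t .
\]
The last term of $W$ is annihilated by $\Theta$ on both sides. Also, $X\Theta=0$ and $\Theta X=-\int_0^T[\Theta,\Gamma](Y')^*\dd t$. The operator $\Theta X$ maps $\E_{\nu/2}$ into its orthogonal complement and vanishes on that complement. Hence $[\Theta,X+X^*]=\Theta X-(\Theta X)^*$ has norm $\norm{\Theta X}$, and \eqref{eq:comm} gives
\[
 \norm{[\Theta,W]}\le4\pi(2M-1)/\nu .
\]

Finally, let $w(t)=e^{it\Theta}We^{-it\Theta}$. Since $\norm{\Theta-\pi/4}\le\pi/4$, we have $\norm{w''}=\norm{[\Theta,[\Theta,W]]}\le\frac\pi2\norm{[\Theta,W]}$. By Taylor's formula, the operator
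\[
 (\cos\Theta)W\cos\Theta+(\sin\Theta)W\sin\Theta=\tfrac12\bigl(w(1)+w(-1)\bigr)
\]
differs from $W$ by at most $\pi^2(2M-1)/\nu$ in norm. It is bounded below by $c$, because $\cos\Theta$ maps into $\E_\nu$ and $\sin\Theta$ maps into $\ker\Pi_{\nu/2}$.
\end{proof}

\subsection{Wave packets and rays}

We now compare the free Gramian with $\tau$ from both sides. The vector in part (b) belongs to the Galerkin space.

\begin{lemma}\label{lem:rays}
Let $s\in\R$ and $h>0$, and assume \eqref{eq:nu}. Set $\varsigma=\pi^2N/(16R^2h^2)$ and
\[
 \err_-=\frac{T\varsigma}2+\frac{T^2(\pi^2NR^2+\alpha)}{4\nu}+\frac1\nu,\qquad
 \err_+=\frac{3T\varsigma}2+\frac{T^2(9\pi^2NR^2+2\alpha)}{8\nu}.
\]
\begin{enumerate}
\item[(a)] Every unit vector $\xi\in\ker\Pi_{\nu/2}$ satisfies $\ip{W_s[0]\xi}{\xi}\ge\frac12\tau(s+h)-\err_-$.
\item[(b)] Some unit vector $\xi\in\E_\nu\cap\ker\Pi_{\nu/2}$ satisfies $\ip{W_s[0]\xi}{\xi}\le\frac12\tau(s-2h)+\err_+$.
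\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi=(\xi_0,\xi_1)$, put $v_\pm=(\xi_1\mp i\Lambda\xi_0)/\sqrt2$. Then $\norm{v_+}^2+\norm{v_-}^2=\norm\xi^2$, and
\begin{equation}\label{eq:half}
 \ip{W_s[0]\xi}{\xi}=\frac12\int_0^T\!\!\int_{\omega_s}\bigl|e^{it\Lambda}v_++e^{-it\Lambda}v_-\bigr|^2\dd x\dd t .
\end{equation}
We give $\T$ its normalized Haar measure. Odd extension in each variable is then an isometry from $L^2(\Omega)$ into $L^2(\T)$. It turns $\omega_s$ into $\{d>s\}$, and $\Lambda$ into the multiplier $\nu_k$ on $e^{i\pi k\cdot x}$, $k\in\mathbb Z^N$. We use two preliminary facts on $\T$.

\emph{A window.} Let $\chi(m)=R^{-N/2}\prod_i\cos(\pi m_i/2R)$ if $\max_i|m_i|<R$, and let $\chi(m)=0$ for all other $m\in\mathbb Z^N$. Set $P(x)=\sum_m\chi(m)e^{i\pi m\cdot x}$ and $F=|P|^2$. The function $F$ is a probability density that is even, and of degree at most $2R-2$, in each variable. In one variable, $\chi(m+1)+\chi(m-1)=2\cos(\pi/2R)\chi(m)$ for $|m|<R$, which gives $\int F\cos\pi x=\cos(\pi/2R)$. Since $2x^2\le1-\cos\pi x$ on $[-1,1]$, the second moment of $F$ on $[-1,1]^N$ is at most $\pi^2N/(16R^2)$. By Chebyshev's inequality, $F$ has mass at most $\varsigma$ outside the ball of radius $h$, and $F*F$ has mass at most $2\varsigma$ there. As $d$ is $1$-Lipschitz, for every level $s'$ we obtain
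\begin{equation}\label{eq:moll}
\begin{gathered}
 \one_{\{d>s'+h\}}-\varsigma\le\one_{\{d>s'\}}*F\le\one_{\{d>s'-h\}}+\varsigma,\\
 \one_{\{d>s'\}}*F*F\le\one_{\{d>s'-h\}}+2\varsigma .
\end{gathered}
\end{equation}

\emph{Transport.} Let $|\theta|=1$, and let $w$ be a trigonometric polynomial on whose spectrum $\nu_k-\pi\theta\cdot k$ stays in an interval of length $\epsilon$. Up to a constant phase, $e^{it\Lambda}w$ is within $\frac12t\epsilon\norm w$ of $w(\cdot+t\theta)$ in $L^2$. The difference of their squared moduli thus has mean zero and $L^1$ norm at most $t\epsilon\norm w^2$. For every measurable $0\le\psi\le1$, it follows that
\begin{equation}\label{eq:transport}
 \Bigl|\int_0^T\!\!\int_\T\psi(x)\bigl(|e^{it\Lambda}w(x)|^2-|w(x+t\theta)|^2\bigr)\dd x\dd t\Bigr|\le\frac{T^2\epsilon}{4}\norm w^2 .
\end{equation}
To estimate $\epsilon$, we use the elementary inequalities
\begin{equation}\label{eq:phase}
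 0\le\nu_k-\pi\theta\cdot k\le\frac{\alpha}{\nu_k}+\frac{\pi|k-\varrho\theta|^2}{2\varrho},\qquad \varrho>0 .
\end{equation}
They follow from $0\le\nu_k-\pi|k|\le\alpha/\nu_k$ and $\theta\cdot k\le|k|\le(|k|^2+\varrho^2)/(2\varrho)$.

\emph{Proof of (a).} Let $v\in L^2(\T)$ have spectrum in $\{\nu_k\ge\nu/2\}$. For $j\in\mathbb Z^N$, let $v_j$ have Fourier coefficients $\chi(k-j)\widehat v(k)$, so that $v_j(x)=\int P(z)e^{i\pi j\cdot z}v(x-z)\dd z$. Parseval's identity in $j$ gives $\sum_j|v_j|^2=F*|v|^2$. The same identity holds for $e^{it\Lambda}v$, whose pieces are $e^{it\Lambda}v_j$. Hence, by \eqref{eq:moll},
\[
 \int_{\{d>s\}}|e^{it\Lambda}v|^2\ge\sum_j\int_{\{d>s+h\}}|e^{it\Lambda}v_j|^2-\varsigma\norm v^2 .
\]
If $v_j\ne0$, then $\pi|j|\ge\nu/2-\sqrt\alpha-\pi\sqrt NR\ge\nu/4$ by \eqref{eq:nu}. Taking $\varrho=|j|$ and $\theta=j/|j|$ in \eqref{eq:phase}, we may apply \eqref{eq:transport} to $v_j$ with $\epsilon=2(\pi^2NR^2+\alpha)/\nu$. By Fubini's theorem,
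\[
 \int_0^T\!\!\int_{\{d>s+h\}}|v_j(x+t\theta)|^2\dd x\dd t\ge\tau(s+h)\norm{v_j}^2 .
\]
Summing over $j$, we obtain
\[
 \int_0^T\!\!\int_{\{d>s\}}|e^{it\Lambda}v|^2\dd x\dd t\ge\Bigl(\tau(s+h)-T\varsigma-\frac{T^2\epsilon}{4}\Bigr)\norm v^2 .
\]
We apply this to $v_+$ and $\overline{v_-}$ in \eqref{eq:half}.

The cross term in \eqref{eq:half} is $\operatorname{Re}\ip{\int_0^TH(t)\dd t\,v_+}{v_-}$, where
\[
 H(z)=e^{iz\Lambda}(I-\pi_{\nu/2})\one_{\omega_s}(I-\pi_{\nu/2})e^{iz\Lambda}.
\]
This function is holomorphic for $\operatorname{Im}z>0$ and strongly continuous up to the real axis, with $\norm{H(z)}\le e^{-\nu\operatorname{Im}z}$. Replacing $[0,T]$ by two vertical half-lines gives $\norm{\int_0^TH}\le2/\nu$. The cross term is therefore at most $\norm\xi^2/\nu$ in absolute value, and (a) follows.

\emph{Proof of (b).} Let $(y,\theta)$ attain $\tau(s-2h)$. By reflection, we may assume that $\theta_i\ge0$ for all $i$. Set
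\[
 \varrho=\frac{\nu}{2\pi},\qquad j_i=\lfloor\varrho\theta_i\rfloor+2R,\qquad w(x)=e^{i\pi j\cdot x}P(x-y).
\]
Every $k$ in the spectrum of $w$ satisfies $R<k_i-\varrho\theta_i<3R$ for all $i$. Consequently, $k_i>R$ and
\[
 \nu/2\le\pi|k|\le\nu_k\le\nu/2+3\pi\sqrt NR+\sqrt\alpha<\nu .
\]
By \eqref{eq:phase}, the estimate \eqref{eq:transport} applies to $w$ with $\epsilon=(9\pi^2NR^2+2\alpha)/\nu$.

Let $v$ be $2^{-N/2}$ times the signed sum of the $2^N$ coordinate reflections of $w$. It is odd in each variable, so it is a combination of Dirichlet modes with $\nu/2\le\nu_k<\nu$. Frequencies of two different reflections differ by more than $2R$ in some coordinate. Thus $\norm v=1$. The weight $\psi=\one_{\{d>s-h\}}*F$ is even, and of degree at most $2R-2$, in each variable. The cross terms between different reflections therefore vanish, and
\[
 \int_\T\psi\,|e^{it\Lambda}v|^2=\int_\T\psi\,|e^{it\Lambda}w|^2 .
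\]
We also have $\int\psi(x)|w(x+t\theta)|^2\dd x=(\psi*F)(y-t\theta)$. Using \eqref{eq:moll} twice and \eqref{eq:transport}, we conclude that
\begin{align*}
 \int_0^T\!\!\int_{\{d>s\}}|e^{it\Lambda}v|^2\dd x\dd t
 &\le T\varsigma+\frac{T^2\epsilon}{4}+\int_0^T(\psi*F)(y-t\theta)\dd t\\
 &\le\tau(s-2h)+3T\varsigma+\frac{T^2\epsilon}{4}.
\end{align*}
The vector $\xi$ with $v_+=v$ and $v_-=0$ proves (b).
\end{proof}

\subsection{Transfer from the Galerkin system to the PDE}

\begin{theorem}\label{thm:transfer}
For every computation, with $\err$ given by \eqref{eq:err},
\begin{equation}\label{eq:transfer}
 \lambda(W_\delta[\widehat K])-4TM^2\eta\ \le\ \lambda_{\nu,\delta}\ \le\ \min\bigl\{\lambda(W_0[\widehat K]),\tfrac12\tau(0)\bigr\}+\err .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:eta}, both $\widehat K$ and $\Pi_\nu\widehat K\Pi_\nu$ are within $\eta$ of $K^\flat$ in $L^1$. By \eqref{eq:pert}, their Gramians are within $2TM^2\eta$ of the corresponding Gramian of $K^\flat$. This proves the first inequality. It also shows that the minimum $\lambda^\flat$ of $\ip{W_\delta[K^\flat]\xi}{\xi}$ over unit vectors of $\E_\nu$ satisfies
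\[
 \lambda^\flat\ge\lambda_{\nu,\delta}-2TM^2\eta .
\]

On $\ker\Pi_{\nu/2}$ we have $U_{K^\flat}(T,t)^*=S(T-t)^*$, so the forms of $W_s[K^\flat]$ and $W_s[0]$ agree there. We apply Lemma~\ref{lem:rays} with $h=\delta/3$. Part (b), with $s=\delta$, gives
\begin{equation}\label{eq:flat}
 \lambda^\flat\le\tfrac12\tau(\delta/3)+\err_+ .
\end{equation}
Part (a), with $s=0$, then shows that the form of $W_0[K^\flat]$ is bounded below by $\lambda^\flat-\err_+-\err_-$ on $\ker\Pi_{\nu/2}$. On $\E_\nu$ it is bounded below by $\lambda^\flat$, since $\omega_\delta\subset\omega$. Lemma~\ref{lem:ims} and \eqref{eq:pert} now give
\[
 \lambda(W_0[\widehat K])\ge\lambda_{\nu,\delta}-4TM^2\eta-\err_+-\err_--\frac{\pi^2(2M-1)}{\nu}.
\]
For $h=\delta/3$,
\[
 \err_++\err_-=\frac{\pi^2NT}{8}\Bigl(\frac9{R^2\delta^2}+\frac{11\,TR^2}\nu\Bigr)+\frac{1+\alpha T^2/2}{\nu},
\]
and $1+\pi^2(2M-1)\le20M$. Thus the total loss is at most $\err$. The bound involving $\tau(0)$ follows from \eqref{eq:flat} and $\tau(\delta/3)\le\tau(0)$.
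\end{proof}

\begin{remark}\label{rem:known}
If the form of $W_0[0]$ is already known to be bounded below by $c$ on $\ker\Pi_{\nu/2}$, then no layer is needed. In that case, Lemma~\ref{lem:ims} and \eqref{eq:pert} give
\[
 \lambda(W_0[\widehat K])\ge\min\{\lambda_{\nu,0},c\}-4TM^2\eta-20M/\nu .
\]
\end{remark}

\section{Completeness and optimality of the certificate}\label{sec:complete}

Let $f\in\mathcal D_T$. We call a sequence of computations, indexed by $n$, \emph{consistent with $f$} if
\begin{gather*}
 \bar f_n\to f\ \text{in }\V,\qquad \delta_n\to0,\qquad \delta_n^2\nu_n\to\infty,\qquad R_n=\lceil(\nu_n/\delta_n^2)^{1/4}\rceil,\\
 \norm{\widehat\Phi_n(0)-\Pi_{\nu_n}\Phi_0}+\norm{\Pi_{\nu_n}r_n}_{L^1(0,T;\E)}\to0 .
\end{gather*}
The last condition says only that the Galerkin equations are solved with increasing accuracy. Since $R_n=o(\sqrt{\nu_n})$, the condition \eqref{eq:nu} holds for large $n$. For such a sequence, we fix $\ell,\ell_1$ valid on the ball of radius $2+\max_t\norm{\Phi_f(t)}$. The first step of the next proof shows that this choice is allowed for large $n$. It also shows that the exact Galerkin solutions exist on $[0,T]$ for large $n$, so consistent sequences exist for every $f\in\mathcal D_T$.

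\begin{theorem}\label{thm:limit}
Along every sequence consistent with $f\in\mathcal D_T$, we have $\zeta_n\to0$, $\err_n\to0$, $\varepsilon_n\to\norm{\F(f)}$, and
\[
 \lambda_{\nu_n,\delta_n}\longrightarrow\min\bigl\{\lambda(W_0[K_f]),\tfrac12\tau(0)\bigr\}.
\]
If $\tau$ is continuous at $0$, this limit equals $\lambda(W_0[K_f])$.
\end{theorem}

\begin{proof}
Write $\Pi_n=\Pi_{\nu_n}$ and $X_n=\widehat\Phi_n-\Pi_n\Phi_f$. Then
\[
 X_n'+AX_n+\Pi_n\bigl(G(\widehat\Phi_n)-G(\Phi_f)\bigr)+\Pi_n\mathcal B(\bar f_n-f)=\Pi_nr_n .
\]
Since $\Phi_f$ has compact range, $(I-\Pi_n)\Phi_f\to0$ uniformly. As long as $\norm{\widehat\Phi_n-\Phi_f}\le1$, we obtain $\norm{X_n(t)}\le o(1)+\ell\int_0^t\norm{X_n}$. Gr\"onwall's inequality and continuation give $\widehat\Phi_n\to\Phi_f$ uniformly on $[0,T]$.

It follows that $(I-\Pi_n)(G(\widehat\Phi_n)+\mathcal B\bar f_n)\to0$ in $L^1(0,T;\E)$. Hence $\zeta_n\to0$ and $\varepsilon_n\to\norm{\F(f)}$. The potentials $V_n(t)$ range over a relatively compact subset of $L^q$, so the operators $V_n(t)\Lambda^{-1}$ range over a relatively compact set of compact operators. Thus all three terms in $\eta_n$ tend to zero, and $\err_n\to0$. Moreover, $\widehat K_n\to K_f$ in $L^1$. The upper bound for $\limsup\lambda_{\nu_n,\delta_n}$ now follows from \eqref{eq:transfer} and \eqref{eq:pert}.

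For the lower bound, the first inequality in \eqref{eq:transfer} provides unit vectors $\xi_n$ with $\ip{W_{\delta_n}[K_f]\xi_n}{\xi_n}\le\lambda_{\nu_n,\delta_n}+o(1)$. We pass to a subsequence that realizes the lower limit and along which $\xi_n\rightharpoonup\xi$. Then $y_n=\xi_n-\xi$ is weakly null, and $\norm{y_n}^2\to1-\norm\xi^2$. Fix $s>0$. For large $n$ we have $\omega_s\subset\omega_{\delta_n}$, and $W_s[K_f]-W_s[0]$ is compact. Therefore,
\[
 \lambda_{\nu_n,\delta_n}\ge\ip{W_s[K_f]\xi}{\xi}+\ip{W_s[0]y_n}{y_n}-o(1).
\]
For fixed $\nu$, we have $\Pi_{\nu/2}y_n\to0$. We apply Lemma~\ref{lem:rays}(a) with $h=s$, and let $n$, $\nu$, and $R$ tend to infinity in this order. This gives
\[
 \liminf\lambda_{\nu_n,\delta_n}\ge\ip{W_s[K_f]\xi}{\xi}+\tfrac12\tau(2s)(1-\norm\xi^2).
\]
As $s\downarrow0$, the right side tends to $\ip{W_0[K_f]\xi}{\xi}+\frac12\tau(0)(1-\norm\xi^2)$, which is at least the asserted minimum.

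Finally, the vectors in Lemma~\ref{lem:rays}(b) tend weakly to zero as $\nu\to\infty$. Taking $s=0$, using the compactness of $W_0[K_f]-W_0[0]$, and then letting $R\to\infty$ and $h\downarrow0$, we find
\begin{equation}\label{eq:upper}
 \lambda(W_0[K_f])\le\tfrac12\tau(0^-).
\end{equation}
This proves the last assertion.
\end{proof}

Let $\mathcal Z$ denote the set of exact controls $f$ for which $D\F(f)$ is onto. By Theorem~\ref{thm:main}, the test can succeed only under GCC, and it produces only elements of $\mathcal Z$. The next result shows that these are its only restrictions.

\begin{corollary}\label{cor:complete}
Assume GCC.
\begin{enumerate}
\item Let $f\in\mathcal Z$ and $0<\sigma_0^2<\min\{\lambda(W_0[K_f]),\frac12\tau(0)\}$, with $\sigma_0>0$. Along every sequence consistent with $f$, Theorem~\ref{thm:main} applies for all large $n$, with $\rho_n=\varepsilon_n/\sigma_0\to0$.
\item For every $f\in\V$,
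\[
 \dist(f,\mathcal Z)=\inf\bigl(\norm{f-\bar f}_\V+\rho\bigr),
\]
where the infimum is over all computations and radii for which \eqref{eq:test} holds with some $\sigma>0$.
\item Let $\tau$ be continuous at $0$. Suppose that $D\F$ is $L$-Lipschitz on an open ball $B\subset\mathcal D_T$ centered at $f$, that $D\F(f)$ has a right inverse of norm at most $\gamma$, and that \eqref{eq:kant} holds with some $\varepsilon\ge\norm{\F(f)}$. Along every consistent sequence with $\bar f_n=f$, the test in Remark~\ref{rem:kant} succeeds for large $n$, with $\limsup\rho_n\le\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\sigma_n^2=\lambda_{\nu_n,\delta_n}-\err_n$. In (1), Theorem~\ref{thm:limit} shows that $\sigma_n$ has a limit greater than $\sigma_0$, while $\rho_n$, $b_n(\rho_n)$, and $\mu_n(\rho_n)$ tend to zero. For large $n$,
\[
 \varepsilon_n+\int_0^{\rho_n}\mu_n(s)\dd s\le\bigl(\sigma_0+\mu_n(\rho_n)\bigr)\rho_n\le\sigma_n\rho_n,
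\]
so \eqref{eq:test} holds. In (2), the inequality $\le$ follows from Theorem~\ref{thm:main}, and the reverse inequality follows from (1). In (3), we have $\varepsilon_n\to\norm{\F(f)}\le\varepsilon$ and $(\sigma_n-\mu_n(0))^{-1}\to\lambda(W_0[K_f])^{-1/2}\le\gamma$. The inequalities in \eqref{eq:kant} are strict, and the radius is continuous and nondecreasing in $\gamma$ and $\varepsilon$.
\end{proof}

We next show that the condition $\delta_n^2\nu_n\to\infty$ reflects a real obstruction.

\begin{proposition}\label{prop:sharp}
Let $N\ge2$ and $g=0$. There are $c_0,c_1>0$, depending only on $T$, with the following property. For every $\nu$ with $\E_\nu\ne\{0\}$, there is an open actuator $\omega$ such that
\[
 \lambda_{\nu,\delta}\ge c_0\qquad\text{for all }0\le\delta\le c_1\nu^{-1/2},
\]
although there are targets of arbitrarily small norm that no control reaches from $\Phi_0=0$.
\end{proposition}

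\begin{proof}
Let $c_1\le1/8$, $w=c_1\nu^{-1/2}$, and $\omega=\{x\in\Omega:|x_1-\frac12|>w\}$. Along a ray in the plane $x_1=\frac12$ we have $d=-w$. Thus $\tau(0^-)=0$, and $\lambda(W_0[0])=0$ by \eqref{eq:upper}. The reachable targets form a proper subspace of $\E$, which proves the last assertion.

Let $\xi\in\E_\nu$ be a unit vector. If $\omega_s$ is replaced by $\Omega$ in \eqref{eq:half}, the modes decouple, and the result is at least
\[
 2c_0:=\inf_{x\ge\pi}\Bigl(\frac T2-\frac{|\sin xT|}{2x}\Bigr)>0 .
\]
For $\delta\le w$, the complement of $\omega_\delta$ lies in the slab $|x_1-\frac12|\le2w$. It remains to bound the contribution of this slab.

Fix $(k_2,\ldots,k_N)$. If two frequencies $\nu_k,\nu_l<\nu$ with these indices differ by at most one, then $\pi^2(k_1-l_1)^2\le|\nu_k^2-\nu_l^2|\le2\nu$. An interval of length one thus contains at most $1+\sqrt{2\nu}/\pi\le2\sqrt\nu$ of them. Majorizing $\one_{[0,T]}$ by $e^{1-t^2/T^2}$ and applying Schur's test, we obtain
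\[
 \int_0^T\Bigl|\sum_{k_1:\,\nu_k<\nu}z_ke^{\pm it\nu_k}\Bigr|^2\dd t\le C_T\sqrt\nu\sum_{k_1}|z_k|^2 .
\]
We use this for each fixed $x_1$, with $z_k=\sqrt2\sin(k_1\pi x_1)\ip{v_\pm}{e_k}$, and use orthogonality in the other variables. The contribution of the slab to \eqref{eq:half} is then at most $4w\cdot2C_T\sqrt\nu=8C_Tc_1$. It suffices to choose $c_1\le c_0/(8C_T)$.
\end{proof}

In this example, the candidate $\bar f=0$ with $\widehat\Phi=0$ has zero residual and arbitrarily small terminal error, and the Galerkin Gramian is bounded below uniformly in $\nu$. Nevertheless, the PDE has no exact control. Hence, for $N\ge2$, no error term independent of $\omega$ that tends to zero along $\delta=c_1\nu^{-1/2}$ can replace $\err$ in Theorem~\ref{thm:main}.

\section{Explicit constants for the tanh benchmark}\label{sec:tanh}

The tanh experiments in \cite{NTT} use $N=1$, $\alpha=0$, $T=2.5$, $\omega=(0,0.3)\cup(0.7,1)$, and $g(u)=\beta\tanh u$ with $\beta\in\{1,6\}$. Their endpoint certificates cover eight modes and $\beta=1$. In this geometry, we can remove the smallness condition altogether. A bound of the following type with an unspecified constant can be derived from the observability estimates in \cite{MT,Z}; our purpose is to give its value.

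\begin{proposition}\label{prop:tanh}
Let $N=1$, $\alpha=0$, $T\ge1$, and $\omega=(0,0.3)\cup(0.7,1)$. Let $g$ satisfy Assumption~\ref{ass:g} and $|g'|\le\beta\le6$. For all $\Phi_0,\Phi_T\in\E$ and every $\bar f\in\V$, the PDE has an exact control $f^*$ with
\[
 \norm{f^*-\bar f}_\V\le\gamma\norm{\F(\bar f)},\qquad
 \gamma=\begin{cases}3.3,&\beta\le1,\\ 12.3,&1<\beta\le6.\end{cases}
\]
\end{proposition}

\begin{proof}
Since $g$ is Lipschitz, $\mathcal D_T=\V$. Fix $f\in\V$ and $\xi\in\E\setminus\{0\}$, and let $\varphi(t)$ be the second component of $U_{K_f}(T,T-t)^*\xi$. It solves $\varphi_{tt}-\varphi_{xx}=-V\varphi$ for a potential with $|V|\le\beta$, and $\norm{\varphi(0)}_{L^2}^2+\norm{\Lambda^{-1}\varphi_t(0)}_{L^2}^2=\norm\xi^2$. We restrict time to $(0,1)$, and take the norms of waves in $L^2((0,1)^2)$. Then $\norm{D\F(f)^*\xi}_\V\ge\norm{\one_\omega\varphi}$.

Let $\mathcal P$ be the orthogonal projection onto the closed span of the free waves $\cos(k\pi t)e_k$ and $\sin(k\pi t)e_k$. Waves with different indices $k,l$ are orthogonal on $(0,1)\times\omega$. If $k-l$ is even, this follows from the time integral. If $k-l$ is odd, it follows from the symmetry of $\omega$ about $\frac12$. Also,
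\[
 \int_\omega e_k^2=0.6-\frac{\sin(0.6k\pi)}{k\pi}>0.545^2,\qquad k\ge1 .
\]
Hence every nonzero free wave makes an angle of at least $\arcsin0.545$ with the subspace of functions vanishing on $(0,1)\times\omega$.

We write $\varphi=\varphi_0-\mathcal I(V\varphi)$, where $\varphi_0$ is a free wave with $\norm{\varphi_0}=\norm\xi/\sqrt2$. On the $k$th mode, $\mathcal I$ is the Volterra operator $\mathcal I_k$ with kernel $\kappa^{-1}\sin(\kappa(t-s))$, where $\kappa=k\pi$. Its squared Hilbert--Schmidt norm is $1/(4\kappa^2)$. Reflection in time conjugates $\mathcal I_k^*$ to $\mathcal I_k$ and preserves the span of $\cos\kappa t$ and $\sin\kappa t$. Since
\[
 \mathcal I_k\cos\kappa t=\frac{t\sin\kappa t}{2\kappa},\qquad \mathcal I_k\sin\kappa t=\frac{\sin\kappa t-\kappa t\cos\kappa t}{2\kappa^2},
\]
direct integration gives
\[
 \norm{\mathcal P\mathcal I_k}_{\rm HS}^2=\frac1{6\kappa^2}+\frac1{2\kappa^4}<0.15^2,\qquad
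 \norm{(I-\mathcal P)\mathcal I_k}_{\rm HS}^2=\frac1{12\kappa^2}-\frac1{2\kappa^4}<0.058^2
\]
for all $k\ge1$. Both operators are block diagonal in $k$. Therefore,
\[
 \norm\xi\le\sqrt2\,(1+0.15\beta)\norm\varphi,\qquad \norm{(I-\mathcal P)\varphi}\le0.058\beta\norm\varphi .
\]
The triangle inequality for angles now yields
\[
 \norm{\one_\omega\varphi}\ge\sin\bigl(\arcsin0.545-\arcsin(0.058\beta)\bigr)\norm\varphi .
\]
The sine exceeds $0.495$ for $\beta\le1$ and $0.219$ for $\beta\le6$. Thus every $D\F(f)$ has a right inverse $\mathcal R_f$ of norm at most $\gamma_0$, where $\gamma_0=3.29$ or $\gamma_0=12.28$, respectively. In both cases $\gamma_0<\gamma$.

Ekeland's variational principle \cite{Ek}, applied to the continuous nonnegative function $\norm{\F(\cdot)}$, gives $f^*\in\V$ such that
\[
 \norm{\F(f^*)}+\gamma^{-1}\norm{f^*-\bar f}_\V\le\norm{\F(\bar f)}
\]
and $f^*$ minimizes $f\mapsto\norm{\F(f)}+\gamma^{-1}\norm{f-f^*}_\V$. If $\F(f^*)\ne0$, the one-sided derivative of this function at $f^*$ in the direction $-\mathcal R_{f^*}\F(f^*)$ is at most $(\gamma_0/\gamma-1)\norm{\F(f^*)}<0$. This is impossible, so $\F(f^*)=0$.
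\end{proof}

For $g=\beta\tanh u$, we may take $\ell=\beta/\pi$ on all of $\E$, and the proof of Lemma~\ref{lem:tube} gives $\norm{\F(\bar f)}\le\varepsilon$ without the restriction $b(0)<1$. Every computation for this benchmark therefore certifies an exact PDE control within $\gamma\varepsilon$ of its candidate, and no Gramian needs to be enclosed.

\section{Discussion and conclusion}\label{sec:conclusion}

On the cube, a residual and one finite Gramian suffice to certify an exact control of the semilinear wave equation itself. The Galerkin space contains packets that follow every ray with an accuracy of order $\nu^{-1/2}$. Once a somewhat wider layer is removed from the actuator, the computed Gramian accounts for all higher frequencies. Proposition~\ref{prop:sharp} shows that this geometric margin is necessary for $N\ge2$, and Corollary~\ref{cor:complete} shows that, under GCC, the test detects every exact control with surjective endpoint derivative.

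The constants in \eqref{eq:err} are conservative, and the cutoff needed in a given example may be large. Remark~\ref{rem:known} and Proposition~\ref{prop:tanh} reduce the cost when more is known about the actuator. The packet estimates use the Fourier structure of the cube, and we have not treated curved boundaries or variable coefficients. The test also gives no information about exact controls at which the endpoint derivative fails to be onto.

\end{document}
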